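# A contraction proof of the stochastic representation of the replica symmetry breaking expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Concetti's full replica symmetry breaking functional for the Ising spin glass on a random regular graph is built from a stochastic control problem. A quadratic backward stochastic differential equation takes the place of the Parisi equation. We give a short proof of his main theorem: for a bounded claim and a nondecreasing order parameter $x:[0,1]\to[0,1]$, the equation has exactly one solution with integrable supremum and admissible control, and this solution gives the maximum of the control problem.

An integration by parts removes the control from the equation. What remains is a contraction with constant $1/2$ in a weighted supremum norm, whatever the size of the claim. The proof needs no approximation of the order parameter and no change of measure.

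## 1. Introduction

The mean-field theory of the spin glasses of Edwards and Anderson [8] rests on Parisi's solution of the Sherrington–Kirkpatrick model [16]. There the order parameter is a nondecreasing function $x$. The free energy is computed from a nonlinear partial differential equation, which Auffinger and Chen [2] recast as a stochastic control problem.

On sparse graphs, the cavity method of Mézard and Parisi [13] leads to a hierarchy of formulas with finitely many steps of replica symmetry breaking (RSB). For diluted even $p$-spin models with Poisson degrees, this hierarchy is now known to give the free energy [14, 15].

For random regular graphs, Concetti [5] proposed a single functional that contains all the levels of the hierarchy. Its terminal datum $\Psi$ depends on the whole path of a Brownian motion $\omega$, so the Parisi equation is replaced by the backward stochastic differential equation (BSDE)

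$$
\phi_q=\Psi-\int_q^1 r_t\cdot d\omega_t+\frac12\int_q^1x(t)\,|r_t|^2\,dt. \tag{1.1}
$$

The main result of [5], Theorems 5.2.2 and 5.2.4, concerns bounded $\Psi$ and nondecreasing $x:[0,1]\to[0,1]$. It states that (1.1) has a unique admissible solution, and that this solution gives the maximum of the associated control problem.

Existence is the difficult part. In [5], and in the later treatment [6], the equation is first solved for step functions $x$. One then proves uniform moment bounds, differentiates with respect to $x$, derives stability estimates for both unknowns, and passes to the limit.

Existence also follows from the general theory of quadratic BSDEs:

- Kobylanski [12] uses approximation and a monotone stability theorem.
- Tevzadze [17] uses a contraction in a space of BMO martingales, valid for small $\Psi$. He then splits a general $\Psi$ into small pieces and solves for them successively, each under a new measure.
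- Briand and Elie [4] combine BMO theory with Malliavin calculus.

For the Markovian Parisi equation, Jagannath and Tobasco [10] use a short-time contraction and continue the solution by an a priori estimate.

We show that (1.1) needs none of these constructions. Write $x$ as the distribution function of a probability measure $\mu$. Where $x>0$, we solve the equation

$$
\phi_q=\frac1{x(q)}\log\mathbb E\Big[\exp\Big(\Psi-\int_{(q,1]}\phi_t\,\mu(dt)\Big)\,\Big|\,\mathcal F_q\Big], \tag{1.2}
$$

in which $r$ does not appear. Its right side is a $1/2$-contraction for the supremum norm with weight $x^3$, and its fixed point solves (1.1). Apart from Banach's theorem, the tools are Itô's formula, integration by parts and martingale representation.

Several ingredients are known. The identity behind (1.2) appears in [5, Section 6.1] and, in the Markovian case, in [1, (13) and (17)]. In both places it is a property of a solution already obtained by approximation. Our contribution is to use it to construct the solution. The weighted norm is Bielecki's device [3], applied in the variable $\log x$. Fixed points for conditional-expectation equations without a martingale integrand are familiar from recursive utility [7]. The completion of the square in Section 3 is that of [5, Lemma 5.2.3]; compare [2, 10]. The bounds in Section 4.2 are standard estimates for quadratic BSDEs [12, 17]. We reprove all of these facts in the form needed.

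Section 2 fixes the notation. Section 3 states the theorem and proves uniqueness and the maximum formula. Section 4 proves existence. Section 5, which the proof does not use, recovers some related results of [5, 6].

## 2. Formulation of the problem

In this section we define the control problem and its admissible controls.

Let $\omega$ be an $n$-dimensional Brownian motion on $[0,1]$ with an arbitrary initial law. Let $(\mathcal F_q)$ be the usual augmentation of its natural filtration, and put $\mathbb E_q=\mathbb E[\,\cdot\,|\mathcal F_q]$. We use the following terms.

- A *claim* is an $\mathcal F_1$-measurable random variable $\Psi$ with $|\Psi|\le c$ for some constant $c$.
- A *Parisi order parameter* (POP) is a nondecreasing function $x:[0,1]\to[0,1]$.
- A *control* is a progressive $\mathbb R^n$-valued process $v$ with $\int_0^1|v|^2dt<\infty$ almost surely.
- $H^p$ is the space of controls with $\mathbb E\big[(\int_0^1|v|^2dt)^{p/2}\big]<\infty$.
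- $S^p$ is the space of continuous adapted processes with $\mathbb E\sup_q|\phi_q|^p<\infty$.

The Doléans-Dade exponential of $xv$ is

$$
\mathcal E_t(xv)=\exp\Big(\int_0^t x\,v\cdot d\omega-\frac12\int_0^tx^2|v|^2ds\Big).
$$

**Definition 2.1.** A control $v$ is *admissible*, written $v\in D$, if $\sup_t|\log\mathcal E_t(xv)|$ is bounded by a constant. For any control $v$ and any $q\in[0,1]$, put $Z_t=\mathcal E_t(xv)/\mathcal E_q(xv)$ for $t\ge q$. The *RSB value process* is

$$
\Gamma_q(v)=\mathbb E_q[Z_1\Psi]-\frac12\,\mathbb E_q\int_q^1x\,Z\,|v|^2\,dt .
$$

The *RSB expectation* of $\Psi$ is $\Sigma(\Psi,x)=\mathbb E\big[\operatorname{ess\,sup}_{v\in D}\Gamma_0(v)\big]$.

Since $Z$ is a positive supermartingale starting from $1$, we have $\Gamma_q(v)\in[-\infty,c]$. A *solution* of (1.1) is a pair of a continuous adapted process $\phi$ and a control $r$ that satisfies (1.1) for all $q$. Solutions on a subinterval $[b,1]$ are defined in the same way.

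Changing $x$ at countably many points affects none of these objects. We therefore assume that $x$ is right-continuous and $x(1)=1$. Thus $x(q)=\mu([0,q])$ for a probability measure $\mu$ on $[0,1]$. The measure may have atoms, and $x$ may vanish on an initial interval.

**Remark 2.2.** In [5] the bound on $\log\mathcal E_t(xv)$ is written only at $t=1$, and $\mathcal E(xv)$ is then taken to be a true martingale. These two properties together are equivalent to admissibility as defined above.

The martingale property must be read as part of the definition, because uniqueness fails without it. Take $n=1$, $x\equiv1$ and $\Psi=0$. Run

$$
\phi_t=1+\int_0^t\frac{d\omega_s}{\sqrt{1-s}}-\frac12\int_0^t\frac{ds}{1-s}
$$

until it hits $0$, and stop it there. This is a time-changed Brownian motion with drift $-1/2$, so it hits $0$ before time $1$. Its supremum and its total quadratic variation have all moments. We obtain a nonzero solution in $S^p\times H^p$ with $\log\mathcal E_1(r)=-1$, in addition to the solution $(0,0)$.

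The maximum formula is unaffected by this point: Proposition 5.1 proves it over all controls.

## 3. The backward stochastic differential equation

We first recall the tools and derive the identity behind (1.2). We then state the theorem and prove everything in it except existence.

### 3.1 Properties of the Doléans-Dade exponential

Besides Itô's formula, we use two textbook facts.

**(M)** Every square-integrable $(\mathcal F_q)$-martingale has a continuous version of the form $M_0+\int_0^\cdot h\cdot d\omega$, with $h\in H^2$ [9, Section III.4].

**(P)** If $Y$ is a càdlàg semimartingale and $f$ is a right-continuous function of finite variation, then $fY$ is a semimartingale and $d(fY)_t=f(t-)\,dY_t+Y_t\,df(t)$ [9, Proposition I.4.49].

Let $(\phi,r)$ be a solution, so that $d\phi=r\cdot d\omega-\frac12x|r|^2dt$. Then $\log\mathcal E_q(xr)=\int_0^qx\,d\phi$, and (P) gives

$$
\log\mathcal E_q(xr)=x(q)\phi_q-\int_{[0,q]}\phi\,d\mu . \tag{3.1}
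$$

In particular, if $\phi$ is bounded, then $r\in D$. In that case $\mathbb E_q[\mathcal E_1(xr)]=\mathcal E_q(xr)$, which is (1.2) wherever $x(q)>0$. Section 4 reverses this computation.

### 3.2 Global maximum condition

**Theorem 3.1.** *Let $\Psi$ be a claim with $|\Psi|\le c$, and let $x$ be a POP.*

1. *Equation (1.1) has a solution $(\phi,r)$ such that, for all $q\in[0,1]$ and all integers $k\ge1$,*
$$
|\phi_q|\le c,\qquad|\log\mathcal E_q(xr)|\le2c,\qquad\mathbb E\Big[\Big(\int_0^1|r|^2dt\Big)^k\Big]\le k!\,(4c^2)^k .
$$
*In particular, $(\phi,r)\in S^p\times(D\cap H^p)$ for every $p\ge1$.*

2. *It is the only solution in $S^1\times D$, and the only solution with $\phi$ bounded.*

3. *For every $q$, we have $\phi_q=\Gamma_q(r)=\max_{v\in D}\Gamma_q(v)$ almost surely. A control $v\in D$ attains the maximum at $q=0$ if and only if $xv=xr$, $dt\otimes d\mathbb P$-almost everywhere. In particular, $\Sigma(\Psi,x)=\mathbb E\phi_0$.*

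This contains Theorems 5.2.2 and 5.2.4 of [5], for every $p\ge1$. Part 1 is proved in Section 4. The other two parts follow from one identity.

**Lemma 3.2.** *Let $(\phi,r)$ be a solution with $\phi\in S^1$, and let $v\in D$. With $Z$ as in Definition 2.1,*

$$
\Gamma_q(v)=\phi_q-\frac12\,\mathbb E_q\int_q^1x\,Z\,|v-r|^2\,dt, \tag{3.2}
$$

*where both sides may equal $-\infty$.*

*Proof.* Since $dZ=xZ\,v\cdot d\omega$, Itô's formula gives

$$
d(Z\phi)=Z\,(r+x\phi v)\cdot d\omega+\tfrac12\,xZ\,|v|^2\,dt-\tfrac12\,xZ\,|v-r|^2\,dt .
$$

Integrate from $q$. Let $\tau_k$ be the first time at which one of the three integrals reaches $k$ in absolute value, or $1$ if there is no such time. Then

$$
\mathbb E_q[Z_{\tau_k}\phi_{\tau_k}]-\frac12\,\mathbb E_q\int_q^{\tau_k}xZ|v|^2dt=\phi_q-\frac12\,\mathbb E_q\int_q^{\tau_k}xZ|v-r|^2dt . \tag{3.3}
$$

Let $k\to\infty$, so that $\tau_k\uparrow1$. The first term tends to $\mathbb E_q[Z_1\Psi]$ by dominated convergence, because $Z$ is bounded and $\phi\in S^1$. Monotone convergence applies to the two integrals. ∎

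*Proof of Theorem 3.1, parts 2 and 3.* For any solution $(\phi,r)\in S^1\times D$, formula (3.2) gives $\Gamma_q(v)\le\phi_q=\Gamma_q(r)$ for all $v\in D$. At $q=0$, equality holds exactly when $x|v-r|^2=0$ almost everywhere. This proves part 3.

It follows that two solutions $(\phi,r)$ and $(\phi',r')$ in $S^1\times D$ have $\phi=\phi'$. Hence $\int_0^1|r-r'|^2dt=\langle\phi-\phi'\rangle_1=0$. Finally, a solution with $\phi$ bounded belongs to $S^1\times D$ by (3.1). ∎

## 4. Solution of the backward stochastic differential equation

We first solve the equation on the interval $I=\{q:x(q)>0\}$, which contains $1$. We then bound the solution and extend it to $[0,1]$.

### 4.1 The solution where the POP is positive

Let $\mathcal B$ be the Banach space of adapted càdlàg processes $(Y_q)_{q\in I}$ with finite norm

$$
\|Y\|=\Big\|\sup_{q\in I}\,x(q)^3|Y_q|\Big\|_{L^\infty}.
$$

For $Y\in\mathcal B$ and $q\in I$, define

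$$
(TY)_q=\frac1{x(q)}\log\mathbb E_q\exp\Big(\Psi-\int_{(q,1]}Y\,d\mu\Big).
$$

For each $b\in I$, the process $Y$ is bounded on $[b,1]$. On that interval,

$$
x(q)\,(TY)_q=L_q+\int_{(b,q]}Y\,d\mu,\qquad L_q=\log\mathbb E_q\exp\Big(\Psi-\int_{(b,1]}Y\,d\mu\Big). \tag{4.1}
$$

By (M), $L$ is continuous. So $TY$ has a càdlàg version, which we always use.

**Proposition 4.1.** *The map $T$ sends $\mathcal B$ into itself, and $\|TY-TY'\|\le\frac12\|Y-Y'\|$.*

*Proof.* The quantile function $s(m)=\min\{t:x(t)\ge m\}$ carries Lebesgue measure on $(0,1]$ to $\mu$. It satisfies $x(s(m))\ge m$, and $s(m)>q$ exactly when $m>x(q)$. Therefore

$$
\int_{(q,1]}\frac{\mu(dt)}{x(t)^3}\le\int_{x(q)}^1\frac{dm}{m^3}\le\frac1{2\,x(q)^2}.
$$

The map $\xi\mapsto\log\mathbb E_qe^\xi$ is monotone and commutes with adding constants, so it is $1$-Lipschitz on $L^\infty$. Thus

$$
x(q)^3\,|(TY)_q-(TY')_q|\le x(q)^2\,\|Y-Y'\|\int_{(q,1]}\frac{\mu(dt)}{x(t)^3}\le\frac12\|Y-Y'\| .
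$$

By right-continuity, this holds almost surely for all $q\in I$ at once. Since $\|T0\|\le c$, it also shows that $T\mathcal B\subset\mathcal B$. ∎

By Banach's theorem, $T$ has a fixed point $\phi\in\mathcal B$. Since $x(1)=1$, we have $\phi_1=\Psi$.

**Proposition 4.2.** *There is a progressive process $r$ on $I$ such that $(\phi,r)$ solves (1.1) on $[b,1]$ for every $b\in I$.*

*Proof.* Fix $b\in I$ and take $Y=\phi$ in (4.1). The martingale $e^L$ is bounded above and away from zero. By (M) and Itô's formula,

$$
dL=h\cdot d\omega-\tfrac12|h|^2dt
$$

for a square-integrable process $h$ on $[b,1]$.

Equation (4.1) shows that $x\phi$ is a semimartingale on $[b,1]$. So is $\phi$, because $1/x$ has finite variation there. Now (P) and (4.1) give

$$
x(t-)\,d\phi_t=d(x\phi)_t-\phi_t\,\mu(dt)=dL_t\qquad\text{on }(b,1].
$$

Divide by $x(t-)\ge x(b)>0$, which equals $x(t)$ outside a countable set. With $r=h/x$ we obtain

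$$
d\phi=r\cdot d\omega-\tfrac12\,x|r|^2dt .
$$

In particular, $\phi$ is continuous. Since $r\,dt=d\langle\phi,\omega\rangle$, the processes $r$ obtained from different values of $b$ agree. ∎

### 4.2 Bounds on the solution

The fixed point is bounded on each $[b,1]$ with $b\in I$. The next lemma makes the bound independent of $b$.

**Lemma 4.3.** *Let $b\in[0,1]$, and let $(\phi,r)$ solve (1.1) on $[b,1]$ with $\phi$ bounded. Then, for $q\in[b,1]$,*

$$
|\phi_q|\le c,\qquad\mathbb E_q\int_q^1|r|^2dt\le4c^2 . \tag{4.2}
$$

*Proof.* For $F\in C^2$, Itô's formula gives

$$
dF(\phi)=F'(\phi)\,r\cdot d\omega+\tfrac12\big(F''(\phi)-xF'(\phi)\big)|r|^2dt .
$$

Take $F(y)=y$ and then $F(y)=e^y$. Since $0\le x\le1$ and $\phi$ is bounded, $\phi$ is a supermartingale and $e^\phi$ is a submartingale. Hence

$$
-c\le\mathbb E_q\Psi\le\phi_q\le\log\mathbb E_qe^\Psi\le c .
$$

Next take $F(y)=(c-y)^2$. The drift is $(1+x(c-\phi))|r|^2\ge|r|^2$. For stopping times $\tau_k\uparrow1$ that localize the stochastic integral, we get

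$$
\mathbb E_q\int_q^{\tau_k}|r|^2dt\le\mathbb E_q\big[(c-\phi_{\tau_k})^2\big]\le4c^2 .
$$

Monotone convergence completes the proof. ∎

### 4.3 Extension to the whole interval

*Proof of Theorem 3.1, part 1.* Let $a=\inf I$. If $a\in I$, Proposition 4.2 already gives a solution on $[a,1]$. Otherwise, (4.2) and monotone convergence give $\mathbb E\int_a^1|r|^2dt\le4c^2$. The right side of (1.1) is then continuous on $[a,1]$, so (1.1) extends to $q=a$ with $\phi_a=\lim_{q\downarrow a}\phi_q$. This limit is bounded by $c$, and it is $\mathcal F_a$-measurable because the filtration is right-continuous.

On $[0,a)$ we have $x=0$. There we put $\phi_q=\mathbb E_q\phi_a$ and let $r$ be its integrand, given by (M). We now have a solution on $[0,1]$ with $|\phi|\le c$. Formula (3.1) gives $|\log\mathcal E_q(xr)|\le2c$.

Lemma 4.3 now applies with $b=0$. Write

$$
\mathbb E\Big[\Big(\int_0^1|r|^2dt\Big)^k\Big]=k!\;\mathbb E\int_{0<t_1<\dots<t_k<1}|r_{t_1}|^2\cdots|r_{t_k}|^2\,dt_1\cdots dt_k .
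$$

Integrate out $t_k,\dots,t_1$ in turn, conditioning on $\mathcal F_{t_{k-1}},\dots,\mathcal F_{t_1},\mathcal F_0$. By (4.2), each step contributes a factor of at most $4c^2$. (This is the usual energy inequality [11].) The proof of Theorem 3.1 is complete. ∎

## 5. Further properties of the RSB expectation

We recover three related results of [5, 6]. Throughout, $(\phi,r)$ is the solution of Theorem 3.1.

### 5.1 Unrestricted controls

In [6] the supremum is taken over all controls. This does not change its value. The entropy argument below also appears in [6, Theorem 3.2].

**Proposition 5.1.** *Every control $v$ satisfies $\Gamma_q(v)\le\phi_q$ almost surely.*

*Proof.* Put $K=\mathbb E_q\int_q^1xZ|v|^2dt$. On $\{K=\infty\}$ we have $\Gamma_q(v)=-\infty$. Fix $m<\infty$ and let $A=\{K\le m\}\in\mathcal F_q$.

Choose the times $\tau_k$ in (3.3) so that they also localize the stochastic integral in

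$$
d(Z\log Z)=(1+\log Z)\,dZ+\tfrac12x^2Z|v|^2dt .
$$

Since $x^2\le x$, we get $\mathbb E[\mathbf 1_AZ_{\tau_k}\log Z_{\tau_k}]\le m/2$. Thus the variables $\mathbf 1_AZ_{\tau_k}$ are uniformly integrable. As $\phi$ is bounded, we can pass to the limit in (3.3) on $A$, and (3.2) holds there. Let $m\to\infty$. ∎

### 5.2 The discrete-RSB solution and its limit

Suppose that $x$ equals a constant $m>0$ on $(q,q')$. Then $\mathcal E_{q'}(xr)/\mathcal E_q(xr)=e^{m(\phi_{q'}-\phi_q)}$, so

$$
\phi_q=\frac1m\log\mathbb E_q\,e^{m\phi_{q'}} .
$$

This is the finite-step RSB recursion. The next bound shows that the solutions $\phi$ for step functions converge whenever the step functions converge uniformly.

**Proposition 5.2.** *Let $(\phi',r')$ be the solution for the same claim and another POP $x'$. Then*

$$
|\phi_q-\phi'_q|\le2c^2e^{2c}\,\|x-x'\|_\infty .
$$

*Proof.* Let $Z_t=\mathcal E_t(xr)/\mathcal E_q(xr)$. By (3.1), $Z\le e^{2c}$. The bounded process $Z(\phi-\phi')$ vanishes at time $1$ and has drift

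$$
\tfrac12Z\big(x|r-r'|^2+(x'-x)|r'|^2\big)\ge-\tfrac12e^{2c}\,\|x-x'\|_\infty|r'|^2 .
$$

Take conditional expectations and apply (4.2) to $r'$. This bounds $\phi_q-\phi'_q$ from above. Then exchange $x$ and $x'$. ∎

### 5.3 The stationary condition

In [5], equation (1.1) is reached through a first-order condition. Let $x>0$ on $(0,1]$, and let $v\in D\cap H^p$ with $p\ge2$. Let $\mathbb Q$ have density $\mathcal E_1(xv)$. By Girsanov's theorem, $W=\omega-\int_0^\cdot xv\,dt$ is a $\mathbb Q$-Brownian motion. Put

$$
\pi_q=\Psi-\int_q^1v\cdot d\omega+\frac12\int_q^1x|v|^2dt .
$$

The control $v$ is *stationary* if $\mathbb E^{\mathbb Q}_q\big[\pi_q\int_q^1h\cdot dW\big]=0$ for all $q$ and all $h\in H^p$ for which the product is integrable. The following is Theorem 5.2.1 of [5], with essentially the same argument.

**Proposition 5.3.** *Under these assumptions, $v$ is stationary if and only if $\pi$ is adapted, that is, if and only if $v=r$.*

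*Proof.* If $\pi_q$ is $\mathcal F_q$-measurable, it factors out of the conditional expectation, and what remains is zero.

Conversely, let $v$ be stationary and $A\in\mathcal F_1$. By (M) and Itô's formula, the $\mathbb Q$-martingale

$$
\mathbb Q(A|\mathcal F_t)=\mathbb E_t[\mathcal E_1(xv)\mathbf 1_A]/\mathcal E_t(xv)
$$

has differential $h\cdot dW$ for some control $h$. This martingale is bounded, and the density of $\mathbb Q$ is bounded away from zero, so $h\in H^p$ by the Burkholder–Davis–Gundy inequality. Stationarity gives $\mathbb E^{\mathbb Q}[\pi_q\mathbf 1_A]=\mathbb E^{\mathbb Q}[\mathbf 1_A\,\mathbb E_q^{\mathbb Q}\pi_q]$ for every $A$. Hence $\pi_q=\mathbb E_q^{\mathbb Q}\pi_q$.

Finally, $\pi$ is adapted exactly when $(\pi,v)$ is a solution in $S^1\times D$. By Theorem 3.1, this means $v=r$. ∎

## Conclusions and outlooks

For a bounded claim and an arbitrary POP, the existence of a solution to (1.1) reduces to one fixed point equation for $\phi$. The construction also gives an iteration that works directly with a continuous order parameter, with the error bound

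$$
|(T^k0)_q-\phi_q|\le2^{-k}c\,x(q)^{-3},\qquad q\in I .
$$

The argument uses the special form of the equation, in particular the monotonicity of $x$. It does not replace the general theory of quadratic BSDEs. We also do not address whether the full-RSB functional gives the free energy on random regular graphs, which is stated as a conjecture in [5, 6].
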